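# Minimax-Optimal Mutual Information Bounds for VC Classes under Unbalanced Random Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we show that the mutual information between the output hypothesis and the train-test split can certify the optimal realizable error rate of every VC class. Earlier optimal bounds of this kind measure only the information in the losses on the sample. We measure the information in the entire hypothesis.

For a class of dimension $d$ and $m$ training points, we construct an interpolating algorithm with expected test error $O(d/m)$. With $u$ test points, its mutual information bound exceeds its true error by at most $O\big(d(\log^*(m/d))^2/(m\log(1+m/u))\big)$. The bound is therefore minimax optimal whenever $m/u\ge\exp((\log^*(m/d))^2)$, a range that includes leave-one-out conditional mutual information. In this range, we also show that the least information an interpolating algorithm must reveal is $\Theta(d(u/m)\log(m/u))$. Optimality for the balanced split $u=m$ remains open.

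## 1 Introduction

A learning algorithm turns finitely many labeled examples into a predictor, and generalization theory explains why that predictor works on other examples. The classical explanation uses the capacity of the hypothesis class. A more recent one uses information: an output that says little about the training data cannot have overfit them (Russo and Zou, 2016; Xu and Raginsky, 2017). A basic test of the second explanation is whether it recovers what the first already gives. For realizable classification with VC dimension $d$ and $m$ examples, the optimal expected error is of order $d/m$ (Haussler et al., 1994). Can the information in a learned hypothesis certify this rate?

The random splitting setting of transductive learning (Vapnik, 1998) gives this question a precise form. A fixed pool is divided at random into $m$ training points and $u$ test points. Tang and Liu (2024) bound the generalization gap by the mutual information $I(W;Z)$ between the hypothesis $W$ and the split $Z$, and they leave lower bounds for future work. The case $u=m$ is the counterpart of the conditional mutual information (CMI) of Steinke and Zakynthinou (2020a). The case $u=1$ is leave-one-out CMI (Haghifam et al., 2022; Rammal et al., 2022).

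Existing results do not answer the question. For general VC classes, the known bounds on the information in the hypothesis lose a logarithmic factor, and removing it is the subject of an open problem of Steinke and Zakynthinou (2020b). Optimal rates have been obtained only for *evaluated* quantities, which replace the hypothesis by its losses on the sample (Haghifam et al., 2022; Hanneke and Wang, 2026). These quantities do not limit what the hypothesis stores. A predictor can encode its whole training set in its values elsewhere without changing any loss on the sample.

In this paper, we give a positive answer for the entire hypothesis, provided that the split is slightly unbalanced. Our contributions are as follows.

- For every VC class, we construct an algorithm whose hypothesis-level mutual information certifies the rate $O(d/m)$ whenever $m/u\ge\exp((\log^*(m/d))^2)$. To our knowledge, this is the first optimal bound of this kind for general VC classes.
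- We show that the leave-one-out CMI bound of this algorithm equals its true risk up to an additive $o(d/m)$.
- We prove a matching lower bound. It determines the information complexity of interpolation for every binary class with $d\ge2$ in the same range of splits.

Section 2 reviews related work and Section 3 fixes the setting. Section 4 states the results and describes the algorithm. Section 5 gives applications, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

### 2.1 Information-theoretic Bounds for VC Classes

The mutual information between the sample and the output can be unbounded even for thresholds (Bassily et al., 2018; Livni and Moran, 2020). Steinke and Zakynthinou (2020a) avoid this by conditioning on a supersample. They obtain CMI $O(d\log m)$ by breaking ties with a well-order of the class, a device that we also use. Haghifam et al. (2021) show that proper learners cannot always have CMI $O(d)$.

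Haghifam et al. (2021) also bound CMI by the size of a stable compression scheme. This route cannot give the optimal rate in general, because stable schemes can require size $\Omega(d^2)$ (Hanneke and Shaeiri, 2026b).

The two closest results concern evaluated information. Haghifam et al. (2022) obtain the optimal rate from evaluated leave-one-out CMI. Hanneke and Wang (2026) obtain evaluated CMI $O(d)$ with a randomized majority of five learners.

### 2.2 PAC-Bayesian Bounds and Gibbs Distributions

Catoni (2007) uses priors that depend symmetrically on training and test data. Grünwald et al. (2021) combine this idea with CMI to get fast rates for VC classes, up to a logarithm. Our sampler nests Gibbs distributions at several temperatures. In form it resembles the multilevel entropic regularization of Asadi and Abbe (2020), but our levels are subsets of the data with very different sizes.

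### 2.3 Optimal Learning of VC Classes

The one-inclusion graph algorithm attains the optimal expected error (Haussler et al., 1994). Majority votes over subsamples also attain it (Hanneke, 2016; Aden-Ali et al., 2024). The last stage of our algorithm follows this line and the majority of five of Hanneke and Wang (2026). Its analysis compares retained and omitted examples through a Rademacher average, as in Hanneke and Shaeiri (2026a). The new ingredient is a base learner that produces a large-margin vote while depending only weakly on its data.

## 3 Preliminaries

### 3.1 Notations

Logarithms are natural, and $C$ denotes a universal constant that may change between occurrences. Let $t_0=1$ and $t_j=e^{t_{j-1}}$. We define $\log^*x$ as the least $j\ge1$ with $x\le t_j$.

For a finitely supported measure $\mu$, we write $|\mu|$ for its total mass and $\|\cdot\|$ for the $\ell_1$ norm. Its *tempering* is $\mu^{[\gamma]}\triangleq|\mu|^{\gamma-1}\mu$, with $0^{[\gamma]}=0$.

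For discrete distributions $P$ and $Q$, the triangular discrimination is
$$\Delta(P,Q)\triangleq\sum_a\frac{(P(a)-Q(a))^2}{P(a)+Q(a)}.$$
It is an $f$-divergence, so it is jointly convex and satisfies data processing. It is at most $\|P-Q\|$ and at most $\chi^2(Q\|P)$. It lies between $\sum_a(\sqrt{P(a)}-\sqrt{Q(a)})^2$ and twice that sum, which gives
$$\Delta(P,R)\le4\Delta(P,Q)+4\Delta(Q,R).\tag{1}$$

### 3.2 Random Splitting Setting

Let $\mathcal Y$ be a finite label set, let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, and let $\ell(h,(x,y))=\mathbb 1\{h(x)\ne y\}$. We denote by $d\ge1$ the VC dimension of $\{\ell(h,\cdot):h\in\mathcal H\}$. For binary labels, this is the VC dimension of $\mathcal H$.

The pool consists of $n=m+u$ examples $s_i=(x_i,y_i)$, with repetitions allowed. It is always assumed *realizable*, meaning that some $h\in\mathcal H$ labels all of it correctly. For $A\subseteq[n]$, let $e_A(h)\triangleq\sum_{i\in A}\ell(h,s_i)$.

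Let $Z$ be a uniformly random permutation of $[n]$. Its first $m$ entries are the training indices. The algorithm returns a function $W:\mathcal X\to\mathcal Y$, whose test error is
$$R_{\rm test}\triangleq\frac1u\sum_{i=m+1}^n\ell(W,s_{Z_i}).$$
An algorithm is *interpolating* if it never makes a training error. A *transductive* algorithm sees the training examples and all features. An *inductive* algorithm sees only the training examples.

A transductive algorithm can discard everything except its predictions on the pool, which turns $I(W;Z)$ into an evaluated quantity. An inductive algorithm has no such option. Our upper bounds use an inductive algorithm, and our lower bounds hold for both kinds.

## 4 Main Results

### 4.1 Optimal Mutual Information Bounds for VC Classes

We start with the bound whose optimality is in question. It is the random splitting version of the interpolation bounds of Steinke and Zakynthinou (2020a) and Haghifam et al. (2022).

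**Proposition 1.** *Every interpolating algorithm satisfies*
$$\mathbb E[R_{\rm test}]\le\frac{I(W;Z)}{u\log(1+m/u)}.\tag{2}$$

Our main result gives an algorithm with optimal error for which Eq. (2) is nearly an equality.

**Theorem 2.** *Let $m\ge d$ and $k=\log^*(m/d)$. There is a randomized, inductive, interpolating algorithm, not depending on $u$, such that for every $u\ge1$ and every realizable pool,*
$$\mathbb E[R_{\rm test}]\le\frac{Cd}{m},\tag{3}$$
$$\frac{I(W;Z)}{u\log(1+m/u)}\le\mathbb E[R_{\rm test}]+\frac{Cd}{m}\cdot\frac{k^2}{\log(1+m/u)}.\tag{4}$$
*In particular, the right side of Eq. (2) is $O(d/m)$ whenever $m/u\ge e^{k^2}$.*

The required ratio $e^{k^2}$ grows more slowly than any fixed iterate of the logarithm. For example, $u\le m/\log\log\log m$ suffices for all large $m$. In this range, the information revealed by the algorithm is also the least possible.

**Corollary 3.** *Let $\mathcal H$ be any binary class with $2\le d\le m$, and let $m/u\ge e^{k^2}$. Then*
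$$\inf_{\text{interpolating algorithms}}\ \sup_{\text{realizable pools}}I(W;Z)=\Theta\Big(d\,\frac um\log\frac mu\Big),$$
*with universal constants. The infimum may be taken over inductive or over transductive algorithms.*

Imbalance helps for the following reason. A point on which $W$ errs is exposed as a test point, and this is worth about $\log(n/u)$ nats. A point that $W$ merely stores is exposed as a training point, and this is worth only about $\log(n/m)\le u/m$ nats. Storage is thus discounted in Eq. (2). To use the discount, we need optimal error together with weak dependence on the data. We must also prevent the errors of internal voters from exposing test points. The next three subsections provide these properties.

### 4.2 A Multilevel Gibbs Sampler

If a randomized procedure has output law $P_S$ on the index set $S$, we define its *sensitivity* on $S$ as
$$\sum_{i\in S}\Delta(P_S,P_{S\setminus i}).$$
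This is a quadratic variant of average sensitivity (Varma and Yoshida, 2021).

Fix a well-order of $\mathcal H$, and set
$$L_1=25,\qquad L_{j+1}=e^{L_j/5},\qquad\lambda_j=L_j^{-2},\qquad\gamma_j=\lambda_{j+1}/\lambda_j.$$
Since $L_{j+1}\ge2L_j$, we have $\gamma_j\le1/4$, $L_j\ge25j$ and $\sum_j1/L_j\le1$.

The *$A$-cells* of a class $\mathcal G\subseteq\mathcal H$ are its nonempty parts with a common loss vector on $A$. The input of the sampler is a list of disjoint index sets $A_1,\dots,A_k$, which we call levels. Let $M_k(\mathcal G)$ be the unit mass at the first element of $\mathcal G$, let $M_j(\emptyset)=0$, and define
$$M_{j-1}(\mathcal G)\triangleq\sum_{\mathcal C:\ A_j\text{-cell of }\mathcal G}e^{-\lambda_je_{A_j}(\mathcal C)}\,M_j(\mathcal C)^{[\gamma_j]}.\tag{5}$$
The sampler draws $h$ from $M_0(\mathcal H)/|M_0(\mathcal H)|$.

Equivalently, it starts from $\mathcal G_0=\mathcal H$ and, for $j=1,\dots,k$, picks an $A_j$-cell $\mathcal G_j$ of $\mathcal G_{j-1}$ with probability
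$$p_j(\mathcal G_j)=\frac{e^{-\lambda_je_{A_j}(\mathcal G_j)}\,|M_j(\mathcal G_j)|^{\gamma_j}}{|M_{j-1}(\mathcal G_{j-1})|}.\tag{6}$$
It then returns the first element of $\mathcal G_k$. In our use, $A_1$ is the smallest level. Tempering keeps the many cells of a large level from overwhelming the choice at a small level.

**Proposition 4.** *Let $G(N)\triangleq d\log(e(1+N/d))$. The sampler satisfies*
$$\sum_{j=1}^k\lambda_j^2\,\mathbb E[e_{A_j}(h)]\le\sum_{j=1}^k\lambda_jG(|A_j|).\tag{7}$$
*Its sensitivity, where deleting a point removes it from its level, is at most*
$$220\Big(kd+\sum_{j=1}^k\lambda_j^2\,\mathbb E[e_{A_j}(h)]\Big).\tag{8}$$

### 4.3 Boosting in an Iterated-Logarithmic Number of Rounds

We next combine sampled hypotheses into a vote. As in boost-by-majority (Freund, 1995), the treatment of a point depends on its past mistakes.

On an index set $S$, give every point an initial *credit* of $16k$. Then repeat the following steps for $T=16k$ rounds.

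1. Let $A_j$ consist of the points whose credit lies in $(16(j-1),16j]$.
2. Draw $h_t$ from the sampler with levels $A_1,\dots,A_k$.
3. Replace each credit $a$ by $\min(a+1,16k)$ if $h_t$ is correct on the point, and by $\max(a-16,1)$ otherwise.

Write $v_i\triangleq T^{-1}\sum_t\ell(h_t,s_i)$ for the fraction of voters that err on $s_i$.

**Proposition 5.** *If $|S|\le m+1$, then $\mathbb E\,|\{i\in S:v_i>1/4\}|\le Cd$, and the sequence $(h_1,\dots,h_T)$ has sensitivity at most $Cdk^2$.*

### 4.4 The Learning Algorithm

Given $S$, draw five independent, uniformly random subsets of $S$. Run the boosting procedure independently on each subset and take the plurality vote of its $T$ hypotheses. Let $F$ be the plurality vote of the five resulting functions, with all ties broken by a fixed rule. From now on, $P_S$ denotes the law of $F$.

**Proposition 6.** *If $|S|\le m+1$, then*
$$\mathbb E_{F\sim P_S}[e_S(F)]\le Cd,\qquad\sum_{i\in S}\mathbb E_{F\sim P_{S\setminus i}}[\ell(F,s_i)]\le Cd,\tag{9}$$
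$$\sum_{i\in S}\mathrm{D_{KL}}(P_{S\setminus i}\|P_S)\le Cdk^2.\tag{10}$$

Subsampling is what turns sensitivity into the KL bound (10). Each training point is ignored with probability $1/32$, so nothing in $F$ can be strong evidence that a particular point was absent.

The algorithm of Theorem 2 computes $F$ from the training set. It returns the function $W$ that equals the training label at each training feature and equals $F$ elsewhere.

## 5 Applications

### 5.1 Leave-One-Out CMI under Random Sampling

Suppose that the pool $\widetilde S$ is drawn i.i.d. from a realizable distribution, and take $\mathcal H$ countable to avoid measurability questions. For an inductive algorithm, $\mathbb E[R_{\rm test}]$ is the expected population risk $R$.

Let $u=1$ and let $U$ be the omitted index. Our algorithm ignores the order of its input, so averaging Proposition 1 and Theorem 2 over the pool gives
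$$R\ \le\ \frac{I(W;U\mid\widetilde S)}{\log(m+1)}\ \le\ R+\frac{Cd}{m}\cdot\frac{(\log^*m)^2}{\log(m+1)},\qquad R\le\frac{Cd}{m}.$$
Thus the leave-one-out CMI of the entire hypothesis certifies the optimal rate for every VC class. This removes the restriction to losses in the result of Haghifam et al. (2022).

### 5.2 Cross-Validation Splits

If one of $r$ equal random folds is held out, then $1+m/u=r$. By Theorem 2, the information bound exceeds the expected validation error by at most $Cdk^2/(m\log r)$. Hence $e^{k^2}+1$ folds already suffice for the optimal rate.

## 6 Conclusion

We have shown that the information in the learned hypothesis itself can certify the optimal realizable rate of every VC class. We have also determined the least such information for all splits with $m/u\ge\exp((\log^*(m/d))^2)$.

Our result does not settle the balanced case. At $u=m$, Theorem 2 loses a factor $(\log^*(m/d))^2$, so whether improper interpolating learners with CMI $O(d)$ always exist remains open. We make no claim of computational efficiency, and we have not optimized constants.

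## Appendix A. Lemmas

**Lemma 7** (standard). *Let $\mathcal F\subseteq\{0,1\}^N$ be nonempty with VC dimension at most $d$.*

1. *$\log|\mathcal F|\le G(N)$* (Sauer, 1972).
2. *At most $d|\mathcal F|$ unordered pairs in $\mathcal F$ differ in exactly one coordinate* (Haussler et al., 1994).
3. *For independent uniform signs $\sigma_i$ and any $4$-Lipschitz function $\varphi$,*
$$\mathbb E\sup_{v\in\operatorname{conv}\mathcal F}\sum_i\sigma_i\varphi(v_i)\le C\sqrt{dN}.$$

The third statement combines the contraction principle (Ledoux and Talagrand, 1991) with the chaining bound for VC classes (Devroye and Lugosi, 2001).

The next lemma is a version of the subadditivity of Hellinger distance (Jayram, 2009).

**Lemma 8.** *Let $P$ and $Q$ be finitely supported laws of a sequence of length $T$, generated by kernels $P_t$ and $Q_t$. Then*
$$\Delta(P,Q)\le4\sum_t\mathbb E_P\big[\Delta(P_t(\cdot\mid\text{past}),Q_t(\cdot\mid\text{past}))\big].$$

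**Proof.** Let $\psi(x)=x/(1+x)$, and let $\Lambda_t$ be the likelihood ratio $Q/P$ of the first $t$ entries. Then $\Delta(P,Q)=4(\psi(1)-\mathbb E_P\psi(\Lambda_T))$. For $x,y\ge0$,
$$\psi(x)-\psi(xy)=\frac{x(1-y)}{(1+x)^2}+\frac{x^2(1-y)^2}{(1+x)^2(1+xy)}\le\frac{x(1-y)}{(1+x)^2}+\frac{(1-y)^2}{1+y}.$$
Take $x=\Lambda_{t-1}$ and $y=Q_t(a)/P_t(a)$, and average over $a\sim P_t$. The first term contributes at most $Q_t(\{P_t=0\})$. The second contributes $\sum_{P_t>0}(P_t-Q_t)^2/(P_t+Q_t)$. These add up to $\Delta(P_t,Q_t)$, and summing over $t$ proves the lemma. ∎

The following is a special case of the entropy contraction of Cryan et al. (2021). We give a direct proof.

**Lemma 9.** *Let $J_1,\dots,J_u$ be sampled uniformly without replacement from $[n]$. Suppose that the conditional law of $F$ depends only on the set $\{J_1,\dots,J_u\}$. Then $I(F;J_1,\dots,J_u)\le u\,I(F;J_u\mid J_{<u})$.*

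**Proof.** By the chain rule, it suffices to show that $\delta_t\triangleq I(F;J_t\mid J_{<t})$ is nondecreasing. Let $N=n-t+1$. Given $F$ and $J_{<t}$, the variables $J_t$ and $J_{t+1}$ have the same law on $N$ values. Therefore
$$\delta_{t+1}-\delta_t=\log(1-1/N)+I(J_t;J_{t+1}\mid F,J_{<t}).$$
The two variables are always distinct, whereas independent copies are distinct with probability at most $1-1/N$. By data processing, the last term is at least $-\log(1-1/N)$. ∎

Deleting a point can merge two cells, and the last lemma controls this effect. We call a triple $(a,b,c)$ of measures *admissible* if
$$|a|\le|c|\le|a|+|b|\qquad\text{and}\qquad\|c-a\|\le3|b|.$$

**Lemma 10.** *For disjoint $\mathcal G,\widetilde{\mathcal G}\subseteq\mathcal H$ and $j\in[k]$, the triple $(M_j(\mathcal G),M_j(\widetilde{\mathcal G}),M_j(\mathcal G\cup\widetilde{\mathcal G}))$ is admissible. It remains admissible after its entries are tempered by $\gamma_j$.*

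**Proof.** We first show that tempering by $\gamma\in(0,1/4]$ preserves admissibility. The mass inequalities follow because $x^\gamma$ is increasing and subadditive. The norm inequality is trivial if $b=0$. If $|b|\ge|a|$, then
$$\|c^{[\gamma]}-a^{[\gamma]}\|\le|c|^\gamma+|a|^\gamma\le3|b|^\gamma.$$
Otherwise, let $r=|b|/|a|\in(0,1)$. If $r^\gamma\ge3/4$, then
$$\|c^{[\gamma]}-a^{[\gamma]}\|\le(2^{1/4}+1)|a|^\gamma\le3|b|^\gamma.$$
If $r^\gamma<3/4$, then $r\le r^{2\gamma}\le\frac34r^\gamma$, and
$$\|c^{[\gamma]}-a^{[\gamma]}\|\le|c|^{\gamma-1}\|c-a\|+(|a|^{\gamma-1}-|c|^{\gamma-1})|a|\le4r|a|^\gamma\le3|b|^\gamma.$$

We now use downward induction on $j$. For $j=k$, either $\widetilde{\mathcal G}$ is empty and $c=a$, or $|b|=|c|=1\ge|a|$. The triple is admissible in both cases.

For the inductive step, split both classes by their loss vectors on $A_j$. By Eq. (5), the triple at index $j-1$ is a nonnegative combination of tempered triples at index $j$. Such combinations preserve admissibility. ∎

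## Appendix B. Proof of Proposition 1

Let $D\subseteq[n]$ be the error set of $W$. It is always contained in the test set. A fixed set $D$ is contained in a uniformly random test set with probability at most $(u/n)^{|D|}$. Hence $\mathrm{D_{KL}}(P_{Z|D}\|P_Z)\ge|D|\log(n/u)$, and
$$I(W;Z)\ge I(D;Z)\ge\mathbb E|D|\log(n/u)=u\,\mathbb E[R_{\rm test}]\log(1+m/u).\qquad∎$$

## Appendix C. Proof of Theorem 2

Let $J_t=Z_{m+t}$ and $V=[n]\setminus\{J_1,\dots,J_{u-1}\}$. Given $J_{<u}$, the index $J_u$ is uniform on the $m+1$ elements of $V$, and $F\sim P_{V\setminus J_u}$.

By realizability, passing from $F$ to $W$ creates no error on the pool. The second inequality in Eq. (9) therefore gives
$$\mathbb E[R_{\rm test}]\le\mathbb E[\ell(F,s_{J_u})]\le\frac{Cd}{m+1},$$
which proves Eq. (3).

Mutual information is at most the average KL divergence to any fixed reference law. We use $P_V$ as the reference law given $J_{<u}$. By Lemma 9 and Eq. (10),
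$$I(F;Z)\le u\,I(F;J_u\mid J_{<u})\le\frac{u}{m+1}\,\mathbb E\sum_{i\in V}\mathrm{D_{KL}}(P_{V\setminus i}\|P_V)\le\frac{Cdk^2u}{m}.\tag{11}$$

It remains to account for the final correction. Let $X_F$ be the set of distinct pool features on which $F$ errs. For $x\in X_F$, let $b_x=1$ if $x$ is not a training feature, and let $b_x=0$ otherwise. Given $F$, these bits determine $W$. They satisfy
$$\sum_xb_x\le uR_{\rm test},\qquad\mathbb E\sum_x(1-b_x)\le Cd,$$
where the second bound is the first inequality in Eq. (9).

The entropy of the bits is at most their cross-entropy against independent Bernoulli$(u/n)$ variables. Since $\log(n/m)\le u/m$,
$$H(W\mid F)\le\mathbb E\sum_{x\in X_F}\Big[b_x\log\frac nu+(1-b_x)\log\frac nm\Big]\le u\,\mathbb E[R_{\rm test}]\log\frac nu+\frac{Cdu}{m}.$$
Combining this with Eq. (11) and $I(W;Z)\le I(F;Z)+H(W\mid F)$ proves Eq. (4). ∎

## Appendix D. Proof of Corollary 3

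The upper bound follows from Theorem 2.

For the lower bound, take $d$ shattered features. Put $d-1$ of them in the pool once each, and fill the remaining positions with the last one. Label the $d$ features uniformly at random.

Each of the first $d-1$ features is a test feature with probability $u/n$. In that event, any transductive algorithm mislabels it with probability $1/2$. Some fixed labeling therefore has
$$\mathbb E[R_{\rm test}]\ge\frac{d-1}{2n}\ge\frac d{8m}.$$
Proposition 1 now gives $I(W;Z)\ge\frac{du}{8m}\log(1+m/u)$. ∎

## Appendix E. Proof of Proposition 4

**Accuracy.** Take the negative logarithm of Eq. (6), multiply by $\lambda_j$ and sum over $j$. Since $\lambda_j\gamma_j=\lambda_{j+1}$ and $|M_k(\mathcal G_k)|=1$, the masses telescope:
$$\sum_j\lambda_j\log\frac1{p_j(\mathcal G_j)}=\sum_j\lambda_j^2e_{A_j}(h)+\lambda_1\log|M_0(\mathcal H)|.$$
By downward induction, $|M_j(\mathcal G)|\ge1$ whenever $\mathcal G$ contains a hypothesis with no errors. The last term is thus nonnegative. The expectation of $\log(1/p_j(\mathcal G_j))$ is a conditional entropy, which is at most $G(|A_j|)$ by Lemma 7. This proves Eq. (7).

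**Effect of a deletion on its own level.** Fix $i\in A_j$. Primes denote objects built after deleting $i$, so $M'_l=M_l$ for $l\ge j$. Condition on $\mathcal G_{j-1}=\mathcal B$, and abbreviate
$$\mu=M_{j-1}(\mathcal B),\qquad\mu'=M'_{j-1}(\mathcal B),\qquad\lambda=\lambda_j,\qquad\gamma=\gamma_j.$$

Each $(A_j\setminus i)$-cell $\mathcal D$ of $\mathcal B$ is a union $\mathcal C\cup\widetilde{\mathcal C}$ of at most two $A_j$-cells. We name them so that $|M_j(\mathcal C)|\ge|M_j(\widetilde{\mathcal C})|$, allowing $\widetilde{\mathcal C}=\emptyset$ with probability zero. Define
$$\varepsilon_i=\sum_{\mathcal D}\min\{p_j(\mathcal C),p_j(\widetilde{\mathcal C})\},\qquad\pi_i=\mathbb E[\ell(h,s_i)\mid\mathcal B],\qquad\eta_i=4\lambda^2\pi_i+10\varepsilon_i.$$
Apply Lemma 7(2) to the cells with $p_j>\tau$ and integrate over $\tau>0$. This gives $\sum_{i\in A_j}\varepsilon_i\le d$, and hence
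$$\sum_{i\in A_j}\mathbb E[\eta_i]\le10\big(d+\lambda_j^2\,\mathbb E[e_{A_j}(h)]\big).\tag{12}$$

Let $\nu(h)=e^{\lambda\ell(h,s_i)}\mu(h)$ and $\omega_{\mathcal D}=e^{-\lambda e_{A_j\setminus i}(\mathcal D)}$. Then
$$\nu=\sum_{\mathcal D}\omega_{\mathcal D}\big(M_j(\mathcal C)^{[\gamma]}+M_j(\widetilde{\mathcal C})^{[\gamma]}\big),\qquad\mu'=\sum_{\mathcal D}\omega_{\mathcal D}M_j(\mathcal D)^{[\gamma]}.$$
Lemma 10 yields $|\nu|/2\le|\mu'|\le|\nu|$ and
$$\|\mu'-\nu\|\le4\sum_{\mathcal D}\omega_{\mathcal D}|M_j(\widetilde{\mathcal C})|^\gamma\le4e^\lambda\varepsilon_i|\mu|\le5\varepsilon_i|\nu|.$$
After normalization, $\mu'$ and $\nu$ are therefore within $\ell_1$ distance $10\varepsilon_i$. The $\chi^2$ divergence of normalized $\nu$ from normalized $\mu$ is at most $(e^\lambda-1)^2\pi_i\le4\lambda^2\pi_i$. By Eq. (1),
$$\Delta(\mu/|\mu|,\ \mu'/|\mu'|)\le4\eta_i.\tag{13}$$

Moreover, $\log(|\nu|/|\mu|)\in[0,2\lambda\pi_i]$ and $\log(|\mu'|/|\nu|)\in[-\min(10\varepsilon_i,1),0]$. Thus $\xi_{j-1}\triangleq\log(|\mu'|/|\mu|)$ satisfies
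$$|\xi_{j-1}|\le1,\qquad\xi_{j-1}^2\le\eta_i.\tag{14}$$

**Effect on earlier levels.** For $l<j$, the $A_l$-cells are unchanged. Put $\xi_l=\log(|M'_l(\mathcal G_l)|/|M_l(\mathcal G_l)|)$. For $1\le l<j$, Eqs. (5) and (6) give
$$e^{\xi_{l-1}}=\mathbb E[e^{\gamma_l\xi_l}\mid\mathcal G_{l-1}],\qquad\frac{p'_l(\mathcal G_l)}{p_l(\mathcal G_l)}=e^{\gamma_l\xi_l-\xi_{l-1}}.$$
By downward induction, $|\xi_{l-1}|\le\gamma_l\le1/4$.

We use Jensen's inequality for a lower bound, and $|e^x-1|\le2|x|$ on $[-1,1]$ for an upper bound. Together they give $|\xi_{l-1}|\le2\gamma_l\,\mathbb E[|\xi_l|\mid\mathcal G_{l-1}]$, so
$$\mathbb E[\xi_{l-1}^2]\le\tfrac14\mathbb E[\xi_l^2].$$
In addition,
$$\Delta(p_l,p'_l)\le\chi^2(p'_l\|p_l)\le e^{1/2}\,\mathbb E[(e^{\gamma_l\xi_l}-1)^2\mid\mathcal G_{l-1}]\le\mathbb E[\xi_l^2\mid\mathcal G_{l-1}].$$
By Eq. (14), it follows that $\sum_{l<j}\mathbb E[\Delta(p_l,p'_l)]\le\frac43\mathbb E[\eta_i]$.

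Finally, apply Lemma 8 to the sequence $(\mathcal G_1,\dots,\mathcal G_{j-1},h)$, using Eq. (13) for its last entry. The two laws of $h$ have discrimination at most $4(\frac43+4)\mathbb E[\eta_i]\le22\,\mathbb E[\eta_i]$. Summing over $i$ and $j$ with Eq. (12) proves Eq. (8). ∎

## Appendix F. Proof of Proposition 5

Write $A_j^t$ for level $j$ in round $t$. We prove by induction on $t$ that
$$\mathbb E[G(|A_j^t|)]\le dL_j\ \text{ for all }j,\qquad\sum_jL_j^{-4}\,\mathbb E[e_{A_j^t}(h_t)]\le d.\tag{15}$$
The second statement follows from the first by Eq. (7) and $\sum_j1/L_j\le1$. It remains to derive the first from the earlier rounds.

Consider $j=k$. The numbers $y_j=L_j/10$ satisfy $y_1=2.5$ and $y_{j+1}=e^{2y_j}/10\ge e^{y_j}$, so $L_k\ge10t_{k-1}$. Since $m/d\le t_k$,
$$G(m+1)\le d(1+\log3+t_{k-1})\le dL_k.$$

Now consider $j<k$. A point in $A_j^t$ must have been misclassified earlier. Its credit has increased in every round since its last error, so that error occurred within the previous $16j$ rounds. At the time of that error, its level was at most $j+1$. The induction hypothesis therefore gives
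$$\mathbb E|A_j^t|\le16j\,dL_{j+1}^4.$$
By the concavity of $G$ and $L_j\ge25j$,
$$\mathbb E[G(|A_j^t|)]\le d\big(1+\log(17j)+\tfrac45L_j\big)\le dL_j.$$
This proves Eq. (15).

**Margin.** A credit starts at $16k$, gains at most $16k$ in total, and stays positive. Each error above level $1$ costs exactly $16$. A point thus has at most $2k=T/8$ such errors.

If $v_i>1/4$, then point $i$ has more than $T/8$ errors on level $1$. By Eq. (15), the expected total number of errors on level $1$ is at most $TdL_1^4$. The expected number of such points is therefore at most $8L_1^4d$.

**Sensitivity.** Given $h_1,\dots,h_{t-1}$, the credit of a point depends only on its own losses. Deleting $i$ thus removes it from its level and changes nothing else. Apply Lemma 8 for each $i$, with the past always drawn from the run on $S$, and sum over $i$. By Eqs. (8) and (15), the sensitivity is at most
$$4T\cdot220(kd+d)\le Cdk^2.\qquad∎$$

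## Appendix G. Proof of Proposition 6

**Errors.** Consider one boosting run on a uniformly random subset $R\subseteq S$. Let
$$\varphi(v)=\min\{1,\max\{0,4v-1\}\},\qquad q_i=\mathbb E[\varphi(v_i)].$$
The plurality vote of this run errs on $s_i$ only if $v_i\ge1/2$. It therefore errs with probability at most $q_i$, and with probability at most $2q_i$ given $i\notin R$.

Let $\sigma_i=1$ if $i\notin R$, and let $\sigma_i=-1$ otherwise. For any fixed $A\subseteq S$, Lemma 7(3) and Proposition 5 give
$$\sum_{i\in A}q_i=\mathbb E\sum_{i\in A}\sigma_i\varphi(v_i)+2\,\mathbb E\sum_{i\in A\cap R}\varphi(v_i)\le C\big(\sqrt{d|A|}+d\big).$$
Take $A$ to index the $r$ largest values of $q_i$. For $r\ge d$, the $r$-th largest value is then at most $C\sqrt{d/r}$. Hence
$$\sum_{i\in S}q_i^3\le d+C\sum_{r>d}(d/r)^{3/2}\le Cd.$$

The function $F$ errs only if at least three of the five independent votes err. Its error probability on $s_i$ is thus at most $10q_i^3$ under $P_S$, and at most $10(2q_i)^3$ under $P_{S\setminus i}$. This proves Eq. (9).

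**Divergence.** Couple the five subsets $R_1,\dots,R_5$ of $S$ with the subsets $R_1\setminus i,\dots,R_5\setminus i$ of $S\setminus i$. Joint convexity, data processing, Lemma 8 and Proposition 5 give
$$\sum_{i\in S}\Delta(P_S,P_{S\setminus i})\le Cdk^2.$$

With probability $1/32$, none of the five subsets contains $i$. So $P_S\ge P_{S\setminus i}/32$ pointwise, and
$$\mathrm{D_{KL}}(P_{S\setminus i}\|P_S)\le\chi^2(P_{S\setminus i}\|P_S)\le33\,\Delta(P_S,P_{S\setminus i}).$$
Summing over $i$ proves Eq. (10). ∎
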